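# Polynomial-time local minimization of quadratic problems with one coupling constraint and convex or small blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonconvex quadratic optimization problems whose blocks range over polytopes and are linked by $m$ linear constraints. Suppose that each block is convex or has a bounded number of variables. For $m=1$, we show that an exact local minimizer can be found in polynomial time, with no nondegeneracy assumption and any number of negative eigenvalues. For $m=2$ the task is NP-hard, as a consequence of a known result. For $m=3$ we prove that it is PLS-hard even if every block has at most five variables. The algorithm is a descending-price auction. For one resource and $N$ agents with arbitrary smooth scalar costs, a discrete version reaches an $\epsilon$-stationary point in $O(\log^2(NL/\epsilon))$ communication rounds, where $L$ bounds the derivatives and their Lipschitz constants.

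**Keywords** Quadratic optimization problems · Dual decomposition · Local minimizers · Resource allocation · Computational complexity

**Mathematics Subject Classification** 49M27 · 68Q17 · 90C20 · 90C26 · 90C60

## 1 Introduction

This paper concerns the complexity of finding a local minimizer of the quadratic optimization problem (QP)

$$
\min_{x}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,\qquad x_i\in\mathcal X_i\ \text{ for all } i. \tag{1.1}
$$

Here $f_i(x_i)=\frac12x_i^TQ_ix_i+q_i^Tx_i$, each $\mathcal X_i$ is a nonempty polytope given by inequalities, $b\in\mathbb R^m$, and all data are rational. A coupling inequality can be put in this form by adding a slack block.

**Assumption 1.1** For a fixed integer $n$, every block has $Q_i\succeq0$ or has at most $n$ variables.

Under this assumption a single block can be minimized globally in polynomial time, by convex quadratic optimization [10] or by enumerating faces. Any difficulty therefore comes from coordinating the blocks. Global minimization of (1.1) is NP-hard already for $m=n=1$, since it contains subset sum. The question is when the blocks can be coordinated efficiently to a *local* minimizer.

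### 1.1 Decomposition without convexity

Curtis and Raghunathan [4] approach (1.1) by searching for prices at which the blocks' responses satisfy the coupling constraints. Their formulation does not use convex duality, so it applies to indefinite problems. They prove fast local convergence under regularity conditions on each block, and they propose a proximal method for the indefinite case without a global guarantee.

Suitable prices need not exist. If all blocks have cost $y(1-y)$ on $[0,1]$, every locally optimal response is $0$ or $1$, and no price yields a total of $1/2$. Methods that do have global guarantees for nonconvex costs, such as that of Zhang and Luo [14], reach $\epsilon$-stationarity in $O(\epsilon^{-2})$ iterations.

For general QPs over polytopes, finding a local minimizer is NP-hard [1], even with two negative eigenvalues [15]. Finding a KKT point is CLS-complete [6]. The closest positive results are for scalar blocks and one coupling constraint. Moré and Vavasis [12] treat strictly concave costs, and Vavasis [13] treats diagonal indefinite quadratics in $O(N\log^2N)$ steps. In both cases each block has a monotone marginal cost. With blocks of several variables, the marginal cost can rise and fall many times and can jump in either direction.

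### 1.2 Results and approach

We obtain the following results.

- *One coupling constraint.* Under Assumption 1.1 with $m=1$, an exact local minimizer can be computed in polynomial time (Theorem 3.1).
- *Few rounds.* If $N$ agents with arbitrary private integer costs share one resource in integer units, an allocation that no unit transfer improves can be found in polylogarithmically many rounds (Theorem 4.1). For smooth scalar costs this gives $\epsilon$-stationarity in $O(\log^2(NL/\epsilon))$ rounds (Corollary 4.1).
- *More coupling constraints.* Under Assumption 1.1, finding a local minimizer is NP-hard for $m=2$. This follows directly from [15] and uses one large convex block. For $m=3$ we prove PLS-hardness with blocks of at most five variables (Theorem 5.1).

Thus, unless P = NP, one coupling constraint is the exact limit of tractability under Assumption 1.1. We do not settle the subcase in which $m=2$ and all blocks are small.

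The algorithms maintain upper bounds on the blocks' resource use whose sum exceeds $b$. As a price falls, each bound retreats to a point where the marginal cost equals that price. A bound crosses a nonconvex region only if the excess permits it. In the continuous problem the main difficulty is second-order optimality when several blocks reach such regions at the same price. We resolve it by treating the longest region first.

The integer allocations above are the pure equilibria of symmetric singleton congestion games with nonmonotone costs. These can be found in time polynomial in the number of units [8], and a greedy rule like that of Lemma 4.1 is used in [7]. What we add is a way to halve the excess in logarithmically many rounds. The hardness proof borrows alternating circuit copies and geometrically decreasing weights from Krentel [11]; see also [6]. It packs many equations into the digits of one, as in the usual reduction to subset sum.

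### 1.3 Notation

We write $\mathbf 1_j$ for the $j$th unit vector. The size of a rational number is its binary length, and "polynomial" refers to the size of the input. We use the following characterization [3], which identifies local minimizers with the second-order KKT points of [4].

**Fact 1.1** A feasible point of a QP is a local minimizer if and only if the directional derivative is nonnegative on the tangent cone and the Hessian form is nonnegative on the tangent directions where that derivative vanishes.

### 1.4 Organization

Section 2 reduces (1.1) with $m=1$ to a scalar problem and defines the invariant of the algorithm. Section 3 gives the exact algorithm, and Sect. 4 gives the discrete protocol. Section 5 contains the hardness results, and Sect. 6 concludes. A lemma on value functions is proved in the Appendix.

## 2 QPs with one coupling constraint as scalar problems

Let $m=1$ and $[\alpha_i,\beta_i]:=A_i\mathcal X_i$. Blocks with $\alpha_i=\beta_i$ can be solved separately and removed. We may assume that $\sum_i\alpha_i<b<\sum_i\beta_i$, since otherwise the problem is infeasible or separates completely.

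**Lemma 2.1** *Under Assumption 1.1, each block has a continuous piecewise quadratic function $\phi_i$ on $[\alpha_i,\beta_i]$ with the following properties.*

*(i) It has finitely many pieces, with rational breakpoints and coefficients of polynomial size.*

*(ii) If $Q_i\succeq0$, then $\phi_i(y)=\min\{f_i(x):x\in\mathcal X_i,\ A_ix=y\}$, which is convex. Otherwise its pieces can be listed in polynomial time.*

*(iii) Given a rational $y\in[\alpha_i,\beta_i]$, one can compute in polynomial time a point $x_i(y)$ that satisfies $A_ix_i(y)=y$ and locally minimizes $f_i(x)-\phi_i(A_ix)$ over $\mathcal X_i$.*

By (iii), it suffices to find a rational local minimizer $y$ of

$$
\min_y\ \Phi(y):=\sum_i\phi_i(y_i)\quad\text{s.t.}\quad\sum_iy_i=b,\qquad \alpha\le y\le\beta. \tag{2.1}
$$

Indeed, the objective of (1.1) is $\Phi(A_1x_1,\dots,A_Nx_N)+\sum_i[f_i(x_i)-\phi_i(A_ix_i)]$, and the points $x_i(y_i)$ locally minimize both parts.

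### 2.1 Slope curves

The *slope curve* $\Gamma_i$ is the graph of $\phi_i'$ with its jumps filled by vertical segments. We attach a vertical ray below its left end and another above its right end, and count both as segments. From left to right, $\Gamma_i$ is a polygonal path from height $-\infty$ to height $+\infty$. Downward vertical segments correspond to *concave kinks* of $\phi_i$. Along a nonhorizontal segment, the abscissa is an affine function $y_i(t)$ of the height $t$.

**Definition 2.1** A level $p$ is *critical* if it is the height of a vertex of some $\Gamma_i$, or if it is the only root of $\sum_iy_i(t)=b$ for some choice of one nonhorizontal segment from each curve.

Consequently, if $p$ is not critical and points $(y_i,p)\in\Gamma_i$ satisfy $\sum_iy_i=b$, then the segments through them satisfy

$$
\sum_iy_i(t)=b\quad\text{for all }t. \tag{2.2}
$$

Each curve meets a noncritical level $p$ at finitely many distinct abscissas. These are alternately *rising* and *falling crossings*, and the first and last are rising. A rising crossing is a strict local minimizer of $\phi_i(y)-py$. A *$p$-hill* is the closed interval from a rising crossing to the next falling crossing, or to $+\infty$ for the last rising crossing.

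Critical levels are rationals of polynomial size. Take as *grid levels* the odd multiples of $2^{-\Lambda}$. For a sufficiently large polynomial $\Lambda$, any two adjacent grid levels $p'<p$ have the following properties.

- **(G1)** Neither is critical.
- **(G2)** One can compute $h\in(p',p)$ such that no other level in $[p',p]$ is critical. (Use continued fractions to find the only possible candidate. If there is none, take the midpoint.)
- **(G3)** While its height changes by at most $p-p'$, a nonhorizontal segment moves horizontally by less than the width of any nonvertical segment of any curve.

### 2.2 Caps

**Definition 2.2** A vector $u$ is a *cap* at a grid level $p$ if the following hold.

- **(C1)** Each $u_i$ is a rising crossing of $\Gamma_i$ at level $p$.
- **(C2)** The *excess* $D:=\sum_iu_i-b$ is positive.
- **(C3)** No $\Gamma_j$ has a falling crossing at level $p$ in $(u_j-D,u_j)$.
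- **(C4)** Whenever $y^j:=u-D\mathbf 1_j$ is feasible, it locally minimizes $\Phi$ among feasible points with $y_i\ge u_i$ for all $i\ne j$.

Every feasible $y\le u$ satisfies $y_j\ge u_j-D$, with equality only for $y=y^j$. Moreover, (C1) and (C3) imply that

$$
\text{all slopes of }\phi_j\text{ on }(u_j-D,u_j)\text{ are below }p. \tag{2.3}
$$

**Lemma 2.2** *Suppose that (C1)–(C3) hold and $y^j$ is feasible. If $u_j-D$ is not a falling crossing, then (C4) holds for $j$.*

*Otherwise, let $a$ and $\kappa$ be the first and second left derivatives of $\phi_j$ at $u_j-D$. Let $a_i$ and $\kappa_i$ be the first and second right derivatives of $\phi_i$ at $u_i$, with $a_i=\infty$ if $u_i=\beta_i$. Put $I:=\{i\ne j:a_i=a\}$. Then (C4) holds for $j$ if and only if $a\le a_i$ for all $i\ne j$ and either $I=\emptyset$ or $\kappa+\kappa_I\ge0$, where*

$$
\kappa_I:=\begin{cases}\big(\sum_{i\in I}1/\kappa_i\big)^{-1}&\text{if }\kappa_i>0\text{ for all }i\in I,\\ \min_{i\in I}\kappa_i&\text{otherwise.}\end{cases}
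$$

*Proof* Increase each $y_i$ with $i\ne j$ by a small $s_i\ge0$, and decrease $y_j$ by the total. In the first case, any such feasible move replaces resource of marginal cost below $p$ by resource of marginal cost above $p$. In the second case, $\Phi$ changes by

$$
\sum_i(a_i-a)s_i+\tfrac12\kappa\Big(\sum_is_i\Big)^2+\tfrac12\sum_i\kappa_is_i^2 .
$$

The minimum of $\sum_{i\in I}\kappa_is_i^2$ over the unit simplex is $\kappa_I$, so Fact 1.1 gives the claim. □

## 3 An algorithm for one coupling constraint

### 3.1 Step computation

Let $u$ be a cap with excess $D$ at a grid level $p$. Let $p'$ be the next lower grid level, and let $h$ be as in (G2).

**Algorithm 1: Lowering the price by one grid level**

1. For each $i$, let $v_i$ be the left end of the $p'$-hill containing $u_i$, and set $w_i:=u_i$.
2. List all $p'$-hills that lie to the left of their block's $v_i$, in order of nonincreasing length.
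3. As long as $\sum_iv_i>b$ and the list is not exhausted, examine the next hill $[l,r]$, say of block $j$. If
$$r<v_j\quad\text{and}\quad r+\sum_{i\ne j}v_i>b, \tag{3.1}$$
set $(v_j,w_j):=(l,r)$. We say that block $j$ *jumps*.

The entries of $v$ never increase, and $v\le u$. The next two lemmas show that the step produces either a new cap or a solution.

**Lemma 3.1** *If Algorithm 1 ends with $D':=\sum_iv_i-b>0$, then $v$ is a cap at level $p'$.*

*Proof* Conditions (C1) and (C2) are immediate. A falling crossing in $(v_j-D',v_j)$ would end a hill that satisfied (3.1) when it was examined. Block $j$ would then have jumped past that crossing. This proves (C3).

For (C4), by Lemma 2.2 we may suppose that $r:=v_j-D'$ is the right end of a $p'$-hill $[l,r]$. We use the notation of that lemma for $v$. Note that

$$
r<u_j\quad\text{and}\quad r=u_j-D+\sum_{i\ne j}(u_i-v_i). \tag{3.2}
$$

Consider the segment of $\Gamma_j$ through $(r,p')$ and, for $i\ne j$, the segment of $\Gamma_i$ through $(v_i,p')$. Let $\sigma_i$ be the derivative of $y_i(t)$ on these segments. Then $\sigma_i\ge0$ for $i\neq j$, and (2.2) gives $\sigma_j=-\sum_{i\ne j}\sigma_i$.

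If $\sigma_j<0$, then $a=p'\le a_i$ and $I=\{i\ne j:\sigma_i>0\}$. Also $\kappa=1/\sigma_j$ and $\kappa_i=1/\sigma_i$ for $i\in I$. Hence $\kappa+\kappa_I=0$, as required.

Otherwise all these segments are vertical. Then $a$ and each $a_i$ exceed $p'$ and are vertex heights or infinite. By (G2), each of them equals $h$ or exceeds $p$. There are three cases.

*Case 1: $a>p$.* Then $r$ is also a falling crossing at level $p$. By (3.2) and (C3) for $u$, we have $v_i=u_i$ for all $i\ne j$. The required statement is then (C4) for $u$.

In the other two cases $a=h\le a_i$ for all $i\neq j$, and we may assume that $I\ne\emptyset$.

*Case 2: $a=h$ and $\kappa<0$.* The segment to the left of $(r,h)$ has a falling crossing at level $p$, located at $r-(p-h)/|\kappa|$. By (3.2) and (C3) for $u$,

$$
\sum_{i\ne j}(u_i-v_i)\le\frac{p-h}{|\kappa|}. \tag{3.3}
$$

Let $i\in I$. If $\kappa_i\le0$, the segment to the right of $(v_i,h)$ stays below $p$. Then $u_i-v_i$ is at least its width, which contradicts (3.3) and (G3). Hence $\kappa_i>0$ and $u_i-v_i\ge(p-h)/\kappa_i$. Now (3.3) gives $\sum_{i\in I}1/\kappa_i\le1/|\kappa|$, that is, $\kappa+\kappa_I\ge0$.

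*Case 3: $a=h$ and $\kappa\ge0$.* It suffices to show that $\kappa\ge|\kappa_i|$ whenever $i\in I$ and $\kappa_i<0$. For such an $i$, the $p'$-hill starting at $v_i$ has length $(h-p')/|\kappa_i|$ and never reaches height $p$. It does not contain $u_i$, so block $i$ jumped to it.

This jump preceded the examination of $[l,r]$. Otherwise $\sum_{k\ne j}v_k$ would have exceeded its final value $b-r$ at that examination, and block $j$ would have jumped to $l$. The order of the list therefore gives

$$
r-l\le\frac{h-p'}{|\kappa_i|}.
$$

If $\kappa=0$, then $[l,r]$ contains a whole horizontal segment, contrary to (G3). Hence $\kappa>0$ and $r-l=(h-p')/\kappa$, so $\kappa\ge|\kappa_i|$. □

### 3.2 Recovering a local minimizer

**Lemma 3.2** *If Algorithm 1 ends with $U:=b-\sum_iv_i\ge0$, then $H:=\{y:v\le y\le w,\ \sum_iy_i=b\}$ is nonempty, and every global minimizer of $\Phi$ on $H$ is a local minimizer of (2.1). Such a minimizer is obtained by taking the best point of $H$ among*

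- *the point $v$,*
- *the points $y^j=u-D\mathbf 1_j$, and*
- *an arbitrary point of $H\cap\prod_iZ_i$, if there is one.*

*Here $Z_i:=\{y\in[\max\{v_i,u_i-D\},w_i]:(y,h)\in\Gamma_i\}$, which is a possibly empty interval.*

*Proof* If no block jumped, then $w=u$, so $H\ne\emptyset$. Otherwise, (3.1) for the last jump gives $U<w_j-v_j$, and again $H\ne\emptyset$. The hills of earlier jumps are at least as long. Hence

$$
y_k\le v_k+U<w_k\quad\text{for all }y\in H\text{ and all blocks }k\text{ that jumped.} \tag{3.4}
$$

Thus no coordinate of a point of $H$ is at the right end of its $p'$-hill. Also, $y\le u$ on $H$.

If $U=0$, then $H=\{v\}$. This point is a local minimizer because each $v_i$ locally minimizes $\phi_i(y)-p'y$. From now on let $U>0$, and let $z$ minimize $\Phi$ on $H$.

*Local optimality.* Let $y$ be feasible and sufficiently close to $z$. We modify $y$ by transfers that decrease $\Phi$ and whose total size is $O(\|y-z\|)$.

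Some $k$ has $z_k>v_k$, and the slopes of $\phi_k$ near $z_k$ exceed $p'$. If $y_i<v_i$, the slopes of $\phi_i$ on $(y_i,v_i)$ are below $p'$. By transferring resource from $k$ to each such $i$, we may assume that $y\ge v$.

Next, suppose that $y_i>u_i$ and $u_k-D\le y_k<u_k$ for some $i$ and $k$. The slopes on $(u_i,y_i)$ exceed $p$, while those on $(y_k,u_k)$ are below $p$ by (2.3). Transfer from $i$ to $k$ until one of them reaches its entry of $u$, and repeat while possible.

If this ends with $y\le u$, then $y\in H$ by (3.4) and closeness to $z$, so $\Phi(y)\ge\Phi(z)$. Otherwise every $k$ has $y_k\ge u_k$ or $y_k<u_k-D$. Since $D>0$, some $j$ is of the second kind. Closeness to $z$ forces $z_j=u_j-D$, so $z=y^j$ and $y_k\ge u_k$ for all $k\ne j$. Then $\Phi(y)\ge\Phi(z)$ by (C4).

*The candidates.* Suppose that $z$ is none of the $y^j$, so that $z_i>u_i-D$ for all $i$. At $z_i$, the left slope of $\phi_i$ is at most $p$ and the right slope is at least $p'$. A concave kink there would give two distinct vertex heights in $[p',p]$, contrary to (G2). Together with local optimality, this shows that every left slope is at most every right slope. Hence some $t\in[p',p]$ satisfies $(z_i,t)\in\Gamma_i$ for all $i$.

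If $t\ne h$, decrease $t$ and follow the segments through these points until $t$ equals $h$ or $p'$. By (2.2), the sum of the coordinates stays equal to $b$. The objective is constant, since $d\Phi=t\sum_idy_i=0$. The point stays in $H$, because it passes no crossing at level $p$ or $p'$. At $t=p'$ it would equal $v$, contrary to $U>0$. So some minimizer lies in $\prod_iZ_i$.

Finally, between two points of $Z_i$ the curve $\Gamma_i$ stays at heights in $[p',p]$, where all its vertices have height $h$. It is therefore horizontal between them. Thus $Z_i$ is an interval on which $\phi_i(y)-hy$ is constant, and $\Phi$ is constant on $H\cap\prod_iZ_i$. □

### 3.3 The complete algorithm

There are exponentially many relevant grid levels, and a convex block may have exponentially many pieces. Bisection avoids enumerating either. Let $p_{\max}$ be a grid level above all critical levels and $p_{\min}$ one below them all, both of polynomial size.

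**Algorithm 2: Descending-price method**

1. Set $u:=\beta$ and $p:=p_{\max}$.
2. For a grid level $t\le p$, let $u_i(t)$ be the left end of the $t$-hill containing $u_i$. By bisection on $[p_{\min},p]$, find adjacent grid levels $t'<t$ such that $u(t)$ is a cap at $t$ and $u(t')$ is not a cap at $t'$.
3. Apply Algorithm 1 to $u(t)$ at level $t$.
4. If $\sum_iv_i\le b$, return the point given by Lemma 3.2. Otherwise set $(u,p):=(v,t')$ and go to Step 2.

**Theorem 3.1** *Under Assumption 1.1 with $m=1$, one can in polynomial time either detect that (1.1) is infeasible or compute a rational local minimizer.*

*Proof* The vector $\beta$ is a cap at $p_{\max}$, where there are no falling crossings. By Lemma 3.1, $u$ is a cap whenever Step 2 begins. At $p_{\min}$ the only vector of rising crossings is $\alpha$, which violates (C2). Bisection therefore finds the required pair, whether or not being a cap is monotone in $t$. By Lemma 3.2, the output locally minimizes (2.1), and Lemma 2.1 converts it to a local minimizer of (1.1).

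Algorithm 1 starts from $v=u(t')$, which is not a cap. By Lemma 3.1, every iteration except the last therefore contains a jump. A jump moves a block to an earlier segment of its curve, and no block ever moves to a later one. Only nonconvex blocks can jump, and they have polynomially many segments in total. So there are polynomially many iterations, each with polynomially many bisection steps.

Every $u_i$, $v_i$ and $w_i$ is the abscissa of a segment at a grid level, and so has polynomial size. Lemma 2.2 makes the test for a cap explicit. For a nonconvex block, all required quantities are read from its list of pieces.

A convex block has a single crossing at a grid level $t$, found by minimizing $f_i(x)-tA_ix$. Its values $\phi_i(y)$ are optimal values of convex QPs. Its one-sided derivatives follow from three such values, at a spacing of polynomial size that is small enough to stay in one piece. Its interval $Z_i$ is found by linear optimization over the solution set of a convex QP. All these computations take polynomial time [10]. □

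The same proof applies to (2.1) with any explicitly given continuous piecewise quadratic costs with rational data. This includes economic dispatch with such costs and a single power balance equation.

## 4 An algorithm for arbitrary private costs

We now let the costs be arbitrary and count communication. Each of $N\ge2$ agents privately knows a function $\phi_i:\{0,\dots,M\}\to\mathbb Z$ with $|\phi_i(k)-\phi_i(k-1)|\le K$, where $M,K\ge1$. An integer allocation with sum $b\in\{0,\dots,NM\}$ is *exchange-optimal* if no transfer of one unit between two agents lowers the total cost.

In one *round*, a coordinator broadcasts $O(\log(NMK))$ bits, and each agent replies with $O(\log(NMK))$ bits. The agents' own computations are not counted.

### 4.1 Step computation

For $1\le k\le M$, give unit $k$ of agent $i$ the *key*

$$
\mu_i(k):=NM\big(\phi_i(k)-\phi_i(k-1)\big)+(i-1)M+k-1 .
$$

The keys are distinct integers whose order refines that of the marginal costs. Put $\mu_i(k):=-\infty$ for $k\le0$ and $\mu_i(M+1):=\infty$. Call $u\in\{0,\dots,M\}^N$ a *discrete cap* if its excess $D:=\sum_iu_i-b$ is nonnegative and

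$$
\mu_j(k)<\mu_i(u_i+1)\quad\text{whenever } i\ne j\text{ and }u_j-D\le k\le u_j. \tag{4.1}
$$

The vector $(M,\dots,M)$ is a discrete cap. A discrete cap with $D=0$ is exchange-optimal.

**Lemma 4.1** *Let $u$ be a discrete cap with $D>0$. Among all units $(j,k)$ with $u_j-D<k\le u_j$, take the one with the largest key, and replace $u_j$ by $k-1$. This* greedy step *yields a discrete cap.*

*Proof* The new excess $D'$ satisfies $0\le D'<D$. No range in (4.1) grows, so only comparisons with the new right-hand side $\mu_j(k)$ need checking. For $i\ne j$, the new range $[u_i-D',u_i]$ lies in $(u_i-D,u_i]$, where all keys are smaller than $\mu_j(k)$. □

### 4.2 Halving the excess

**Theorem 4.1** *A deterministic protocol finds an exchange-optimal allocation in $O(\log(NM)\log(NMK))$ rounds.*

*Proof* Let $u$ be a discrete cap with excess $D>0$. It suffices to find one with excess at most $D/2$ in $O(\log(NMK))$ rounds.

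Put $g:=\lceil D/2\rceil$, and call a unit $(i,k)$ *near* if $u_i-g<k\le u_i$. For an integer $t$, let $u_i(t)$ be one less than the smallest index of a near unit of agent $i$ whose key exceeds $t$. If there is no such unit, let $u_i(t):=u_i$. Call $t$ *good* if $u(t)$ is a discrete cap with excess $D(t)>D/2$.

Two rounds suffice to test whether $t$ is good. In the first, the coordinator broadcasts $t$ and collects the $u_i(t)$. In the second, it broadcasts $D(t)$, and each agent returns $\mu_i(u_i(t)+1)$ and its largest key in the range of (4.1).

A value of $t$ above all finite keys is good. A value below all finite keys is not, since it gives $u_i(t)=\max\{u_i-g,0\}$ and so removes at least $g$ units in total. Bisection therefore finds a good $t$ such that $t-1$ is not good. Then $u(t-1)\neq u(t)$. Hence a near unit $(j,k)$ with $k\le u_j(t)$ has key $t$, and $u(t-1)$ arises from $u(t)$ by replacing $u_j(t)$ with $k-1$.

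Apply the greedy step to $u(t)$. The unit $(j,k)$ is eligible, because $D(t)\ge g$ gives $k>u_j-g\ge u_j(t)-D(t)$.

- If the step selects $(j,k)$, it produces $u(t-1)$. This is a discrete cap by Lemma 4.1. Since $t-1$ is not good, its excess is at most $D/2$.
- Otherwise it selects a unit whose key exceeds $t$. By the definition of $u(t)$, that unit is not near. Its agent ends more than $g$ below its entry of $u$, so the new excess is less than $D/2$. □

**Corollary 4.1** *Let $L\ge1$, $\epsilon\in(0,1)$ and $b\in[0,N]$. Suppose that each $\phi_i:[0,1]\to\mathbb R$ has an $L$-Lipschitz derivative bounded by $L$ in absolute value. Then $O(\log^2(NL/\epsilon))$ rounds, with messages of $O(\log(NL/\epsilon))$ bits, suffice to find $y\in[0,1]^N$ and $p\in\mathbb R$ such that*

$$
\Big|\sum_iy_i-b\Big|\le\epsilon,\qquad \phi_i'(y_i)\le p+\epsilon\ \text{ if }y_i>0,\qquad \phi_i'(y_i)\ge p-\epsilon\ \text{ if }y_i<1 .
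$$

*Each agent evaluates its derivative $O(L/\epsilon)$ times.*

*Proof* Apply Theorem 4.1 with $M=\lceil4L/\epsilon\rceil$, marginal costs $\lfloor4\phi_i'(k/M)/\epsilon\rfloor$, and $\lfloor bM\rfloor$ units. Divide the allocation by $M$ to obtain $y$. If $i\ne j$, $y_i>0$ and $y_j<1$, then

$$
\phi_i'(y_i)\le\phi_j'(y_j+1/M)+\epsilon/4\le\phi_j'(y_j)+\epsilon/2 .
$$

The outer inequality also holds for $i=j$. One more round gives a number $p$ within $\epsilon/2$ of $\max\{\phi_i'(y_i):y_i>0\}$. If $y=0$, take $p=-L$. □

With three resources and two agents, the discrete task is local search for a sum of two private functions on a three-dimensional grid of side $M$. Babichenko, Dobzinski and Nisan [2] showed that this requires $M^{\Omega(1)}$ bits of communication.

## 5 More than one coupling constraint

### 5.1 Two constraints

**Proposition 5.1** *Finding a local minimizer of (1.1) is NP-hard for $m=2$, with one convex block and two scalar blocks.*

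*Proof* By [15, Corollary B.1], it is NP-hard to compute a local minimizer over $[0,1]^d$ of a quadratic whose Hessian has exactly two negative eigenvalues. Rational symmetric elimination writes this Hessian as $Q-c_1g_1g_1^T-c_2g_2g_2^T$, with $Q\succeq0$ and $c_1,c_2>0$. Keep a convex block with Hessian $Q$. Add scalar blocks $s_k$ with costs $-c_ks_k^2/2$ on sufficiently large intervals, coupled by $s_k=g_k^Tx$. The two problems have the same local minimizers in $x$. □

### 5.2 Three constraints and small blocks

We reduce from the following PLS-complete problem [5, 9]. Given circuits $S:\{0,1\}^\nu\to\{0,1\}^\nu$ and $V:\{0,1\}^\nu\to\{0,\dots,2^\nu-1\}$, find $v$ with $V(S(v))\ge V(v)$. Two coupling constraints will evaluate two copies of the circuits. The third will select which copy supplies the input of the other.

*One copy.* Take a NAND circuit that computes $S$ and $V$. Each wire runs from an input or a gate to a gate port or an output terminal. Number the wires $1,\dots,W$ so that those entering a gate precede those leaving it.

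Introduce a variable $v_j\in[0,1]$ for each input and $y_e\in[0,1]$ for the receiving end of each wire. Call these variables *bits*. A gate entered by wires $e$ and $e'$ has an output variable $g$ with

$$
\max\{1-y_e,\,1-y_{e'}\}\le g\le\min\{1,\,2-y_e-y_{e'}\}. \tag{5.1}
$$

For Boolean $y_e$ and $y_{e'}$, this forces the NAND value. Let $\tau_e$ be the variable at the sending end of wire $e$, and put

$$
a_e:=100^{-e},\qquad r:=\sum_ea_e(y_e-\tau_e),\qquad \Psi:=r^2+\sum_{\text{bits }\xi}\omega_\xi\,\xi(1-\xi),
$$

where $\omega_{v_j}:=1$ and $\omega_{y_e}:=a_e^2$. Note that $|r|\le1/99$.

**Lemma 5.1** *Suppose that the inputs are Boolean and that $e$ is the first wire with $y_e\ne\tau_e$. Then $y_e$ can be moved toward $\tau_e$ at unit speed, with all other bits fixed and (5.1) maintained, so that $\Psi$ decreases at rate at least $a_e^2/2$.*

*Proof* The earlier wires are correct, so $\tau_e\in\{0,1\}$. Suppose that $\tau_e=0$; the other case is symmetric. To maintain (5.1), the output of the gate entered by $e$, if any, needs to move at speed at most one. This affects only later wires. Thus $r=a_ey_e+\rho$, and $r$ changes at rate $-a_e+\rho'$, where $|\rho|,|\rho'|\le a_e/99$. The rate of change of $\Psi$ is

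$$
2(a_ey_e+\rho)(-a_e+\rho')-a_e^2(1-2y_e)=-a_e^2+2a_ey_e\rho'-2a_e\rho+2\rho\rho'\le-a_e^2/2. \qquad\square
$$

*The QP.* Take two copies, indexed by $k\in\{1,2\}$. Let $o^k_1,\dots,o^k_\nu$ be the bits at the terminals of $S$ in copy $k$. Let $\widehat V_k$ be the linear function that reads the terminals of $V$ as a binary number. Give each copy auxiliary variables satisfying

$$
0\le t_\xi\le\min\{\xi,1-\xi\},\qquad |s|\le t_0\le1,\qquad |o_j^k-v_j^{3-k}|\le d_j\le1 .
$$

Set $\delta:=a_W^2\,2^{-\nu-3}$, $J:=\delta/(4\nu)$ and $\eta:=J/4$. Using the variables of copy $k$, define

$$
\Theta_k:=r^2-2rs+t_0^2+\sum_\xi\omega_\xi(\xi-t_\xi)(1-\xi-t_\xi),\qquad
\ell_k:=2t_0+2\sum_\xi t_\xi+\delta\widehat V_k+J\sum_jd_j .
$$

With one more variable $\theta\in[0,1]$, the objective is

$$
\eta(\Psi_1+\Psi_2)+\Theta_1+\Theta_2+(1-\theta)\ell_1+\theta\ell_2+\eta\,\theta(1-\theta). \tag{5.2}
$$

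Treat $r_1$, $r_2$ and $z:=\ell_2-\ell_1$ as variables with redundant bounds. Their three definitions are the coupling constraints. Since $(1-\theta)\ell_1+\theta\ell_2=\ell_1+\theta z$ and $\ell_1$ is linear, the problem has the form (1.1) with the following blocks:

- for each gate, its two incoming bits, their variables $t_\xi$, and its output;
- for each $j$ and $k$, the bits $o^k_j$ and $v_j^{3-k}$, their variables $t_\xi$, and the corresponding $d_j$;
- for each terminal of $V$, its bit and its variable $t_\xi$;
- the triple $(r,s,t_0)$ of each copy, and the pair $(\theta,z)$.

**Theorem 5.1** *Finding a local minimizer of (1.1) is PLS-hard for $m=3$, even if every block has at most five variables.*

*Proof* Consider a local minimizer of (5.2). Strict concavity in $\theta$ gives $\theta\in\{0,1\}$. By symmetry, let $\theta=0$.

With the bits and gate outputs fixed, the objective is convex in the auxiliary variables, so these minimize it globally. In copy 1, this gives $t_\xi=s=t_0=0$ and $d_j=|o_j^1-v_j^2|$, so $\Theta_1=\Psi_1$. In copy 2, it gives $t_\xi=\min\{\xi,1-\xi\}$, $s=r$ and $t_0=|r|$, so $\Theta_2=0$.

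These formulas are continuous, and the variables $d_j$ of copy 2 can be kept feasible by small changes at no cost. Hence the bits and gate outputs locally minimize

$$
(1+\eta)\Psi_1+\eta\Psi_2+\delta\widehat V_1+J\sum_j|o_j^1-v_j^2|. \tag{5.3}
$$

This function is strictly concave in each $v^1_j$, so $v:=v^1$ is Boolean. When one bit moves at unit speed, the last two terms change at rate at most $\delta2^\nu+J<a_W^2/2$. By Lemma 5.1, copy 1 therefore evaluates the circuit correctly.

The derivative of $\eta\Psi_2$ with respect to $v_j^2$ is at most $2\eta<J$ in absolute value. Hence $v^2=o^1=S(v)$. The remaining variables of copy 2 occur in (5.3) only through $\eta\Psi_2$, so by Lemma 5.1 copy 2 is also correct.

It follows that $\ell_1=\delta V(v)$ and $\ell_2\le\delta V(S(v))+\nu J$. The derivative of (5.2) with respect to $\theta$ is nonnegative at $\theta=0$, so

$$
0\le\ell_2-\ell_1+\eta\le\delta\big(V(S(v))-V(v)\big)+\nu J+\eta .
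$$

Since $\nu J+\eta<\delta$ and $V$ is integer valued, $V(S(v))\ge V(v)$. The construction has polynomial size. □

## 6 Conclusion

With one coupling constraint and convex or small blocks over polytopes, decomposition finds an exact local minimizer of a nonconvex QP in polynomial time, even when no price clears the market. With two coupling constraints this is impossible in the same class unless P = NP. With three, the task is PLS-hard even when all blocks are small. The case of two coupling constraints with all blocks of bounded dimension is left open.

## Appendix: Value functions of the blocks

*Proof of Lemma 2.1* We omit the index $i$. Let $c(y):=\min\{f(x):x\in\mathcal X,\ Ax=y\}$. This function is continuous, because the slices of a polytope vary continuously.

Among the minimizers for a given $y$, choose one with a maximal set of active constraints. Then $Q$ is positive definite on the common null space of $A$ and the active rows. Indeed, it is semidefinite there by optimality, and a direction of zero curvature could be followed at constant cost until another constraint became active. The minimizer thus solves a nonsingular KKT system formed from $A$ and a subset of the constraint rows.

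Call the solution of any such system a *branch*. A branch is affine in $y$, has a quadratic cost, and is feasible on an interval. All these data are rational and of polynomial size, and $c$ is the lower envelope of the costs of the feasible branches. Each breakpoint of $c$ is a root of the difference of the two adjacent pieces, so rational breakpoints have polynomial size. A block with at most $n$ variables has polynomially many branches, and their envelope can be computed in polynomial time.

If all breakpoints are rational, take $\phi=c$ and let $x(y)$ minimize $f$ on the slice. Property (iii) holds because $f(x)-c(Ax)\ge0$, with equality at $x(y)$.

Now let $\zeta$ be an irrational breakpoint. Let $\psi^-$ and $\psi^+$ be the pieces to its left and right, with branches $x^-$ and $x^+$. Both branches are feasible near $\zeta$, and $\zeta$ is a simple root of $\psi^--\psi^+$. Hence $(\psi^-)'(\zeta)>(\psi^+)'(\zeta)$. In particular, this does not occur for a convex block.

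Consider the statement

$$
x^\pm(y)\text{ locally minimizes the quadratic } f(x)-\psi^\pm(Ax)\text{ over }\mathcal X. \tag{A.1}
$$

The Hessian of this quadratic is constant. The tangent cones of $\mathcal X$ are generated by differences of vertices. By Fact 1.1, the truth of (A.1) therefore depends only on the signs of the constraint residuals at $x^\pm(y)$ and of the directional derivatives along those differences. These are affine functions of $y$ with rational coefficients of polynomial size, and so is $(\psi^--\psi^+)'$.

Since $\zeta$ is a quadratic irrational of polynomial size, all these signs are constant on a neighborhood of $\zeta$ of radius $2^{-\mathrm{poly}}$. We take these neighborhoods to be disjoint and free of other breakpoints. Statement (A.1) holds for $x^-$ just to the left of $\zeta$ and for $x^+$ just to the right. It therefore holds for both branches throughout the neighborhood.

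Choose a rational $\tilde\zeta$ of polynomial size in this neighborhood, and let $\phi'$ switch from $(\psi^-)'$ to $(\psi^+)'$ at $\tilde\zeta$ instead of at $\zeta$. Do this for every irrational breakpoint, and add constants to the pieces to make $\phi$ continuous.

Within the neighborhood, take $x(y):=x^-(y)$ for $y\le\tilde\zeta$ and $x(y):=x^+(y)$ otherwise. For $y\ne\tilde\zeta$, property (iii) is (A.1). At $\tilde\zeta$ the kink is still concave, so $\phi-\psi^-$ has a local maximum there, and (iii) again follows from (A.1). Near any other $y$, the function $\phi-c$ is constant, and a minimizer on the slice serves as $x(y)$. □
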